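# The cost of sparse incomplete representations: How many granule cells are needed to sparsen independent inputs?

Claude

*Autonomous unpublished manuscript*

Koulakov and Rinberg proposed that olfactory mitral cells respond sparsely because granule cells cancel the input to most of them and fail on the rest. Their theorems bound the number of active granule cells and leave the sparseness of the mitral code open. We determine the cost of this mechanism in the steady state of their model, with $M$ mitral cells, $N$ granule cells, and bounded, independent, identically distributed inputs. For random wiring with many contacts per granule cell, we find a transition that is sharp in $\log(N/M)$. Above it, the response equals a thresholded copy of the input minus a common offset. This response is nonzero only if the peak-to-mean ratio of the input exceeds the inverse connection probability. Below the transition we find the limiting response, which is dense for continuously distributed inputs. No wiring with the same maximal and total weight per granule cell asymptotically cancels more of the input. We then allow all non-negative wirings and all thresholds. For $4\le N/M\le e^M$, the smallest mean squared error in producing a nondegenerate thresholded code is of order $1/\log(N/M)$. Thus the number of granule cells must grow exponentially with the precision, even if their weights are learned.

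## INTRODUCTION

Sustained odor responses of mitral cells are rare in awake animals, although these cells fire spontaneously at high rates (Adrian, 1950; Rinberg et al., 2006). A firing threshold in the mitral cells is therefore an unlikely explanation. Koulakov and Rinberg (2010, 2011) placed the explanation in the granule cells (GCs). In their model the GCs approximate the input by a non-negative combination of their weight vectors, and the mitral cells report the error. Non-negativity makes the approximation incomplete, and the error was proposed to be sparse.

The last step has remained unproved. Koulakov and Rinberg showed that, for weights in general position, an incomplete representation uses fewer GCs than there are mitral cells. They also argued that incompleteness is typical for random weights. Neither fact says whether the error falls on a few mitral cells or on all of them.

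Can the mechanism make a dense input sparse, and how many GCs does this take? We answer these questions for independent inputs, first for random wiring and then for arbitrary wiring. The mechanism can work exactly, but its cost is exponential. We also find how much background excitation is needed to cancel an odor with a modest number of GCs.

## RESULTS

Let $x\in\mathbb R^M$ be the input, $W_i\ge0$ the nonzero weight vector of GC $i$, and $a_i\ge0$ its rate. Put $\alpha=N/M$. The inhibition is $\tilde x=Wa$ and the mitral response is $y=x-\tilde x$. Following Koulakov and Rinberg (2010, equation 15), the steady state minimizes

$$\tfrac12|x-Wa|^2+\sum_i\theta_ia_i\quad\text{over }a\ge0. \tag{1}$$

The response is unique. It is the projection of $x$ onto a polyhedron and satisfies

$$W_i\cdot y\le\theta_i,\quad\text{with equality if }a_i>0. \tag{2}$$

A *$K$-contact wiring* has all its columns in $H=\{q\in[0,1]^M:\sum_m q_m=K\}$. In the *random wiring*, the columns are indicators of independent uniform $K$-subsets, drawn independently of the input. We write $\rho=K/M<1$. For these wirings we set $\theta_i=0$, since a common threshold $\theta$ only shifts $x$ and $y$ by $\theta/K$.

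**With unlimited granule cells, the network thresholds its input.** Suppose that every $K$-subset has a GC and that $x\ge0$ is nonzero. The response is then $y^\circ=x-(t+u)q^\circ$, where

$$y^\circ_m=(x_m-t)_+-u,\qquad q^\circ_m=\frac{\min(x_m,t)+u}{t+u},\qquad u=\frac{\langle(x-t)_+\rangle}{\rho}. \tag{3}$$

Brackets denote the average over cells, and $t$ is the unique solution of

$$\langle\min(x,t)\rangle+(\rho^{-1}-1)\langle(x-t)_+\rangle=\rho t. \tag{4}$$

All cells with $x_m\le t$ are balanced at the same level, while the others transmit their excess input. This is a sparse incomplete representation. Responding cells exist exactly when $\max x>\langle x\rangle/\rho$. Otherwise $y^\circ=0$.

**Random wiring reaches this code at a sharp threshold.** Define the information in an inhibition pattern $q\in H$ by

$$I(q)=\sum_m\Big[q_m\log\frac{q_m}{\rho}+(1-q_m)\log\frac{1-q_m}{1-\rho}\Big]. \tag{5}$$

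Take bounded i.i.d. inputs and large $K$, under the conditions of Theorem 2 in the Methods. The transition occurs at

$$N=M\,e^{(1+o(1))I(q^\circ)}. \tag{6}$$

Above it, the random network returns $y^\circ$ exactly, in every cell, with probability tending to one. Below it, the response converges to an explicit strictly increasing function of the cell's own input. For continuously distributed inputs, no positive fraction of cells is then balanced. No $K$-contact wiring leaves an asymptotically smaller residual, whatever rule sets the GC rates.

When $K\ll M$, the response passes directly from a concave function of the input to zero, with no sparse phase in between. For binary odors that activate half of the cells, the example of Koulakov and Rinberg, this happens at $\alpha=2^{(1+o(1))K}$.

**Background excitation lowers the cost of balance.** Let $x_m=b+\xi_m$, where the odor components $\xi_m$ are bounded, i.i.d. and centered, with variance $\sigma^2$. Suppose that $K\ge\log M$ and $1\ll\log\alpha\ll K$. For random wiring and $\tau$ of order one, Theorem 3 gives

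$$y\approx\Big(1-\frac{\tau}{\sigma}\Big)_+\xi,\qquad \tau=b\sqrt{\frac{2(1-\rho)\log\alpha}{K}}. \tag{7}$$

Again no $K$-contact wiring does better. The odor is cancelled once the background is large enough that $\tau>\sigma$. For smooth input distributions, the mean number of linearly independent coactive GCs is asymptotically

$$M\min(1,\tau/\sigma). \tag{8}$$

This has the form of the estimate $M\sqrt{\ln N/K}$ of Koulakov and Rinberg (2010, equation 19). In the present regime it supplies the constant and replaces $N$ by $N/M$.

**No choice of wiring avoids the exponential cost.** We now allow arbitrary non-negative weights, thresholds and numbers of contacts, all tuned to the distribution of the bounded i.i.d. inputs. Suppose that some inputs fall below $t$ and that those above $t$ are not all equal. For $4\le\alpha\le e^M$, Theorem 4 shows that

$$\frac{c}{\log\alpha}\ \le\ \inf_{W,\theta}\ \frac1M\,\mathbb E\,|y-(x-t)_+|^2\ \le\ \frac{C}{\log\alpha}. \tag{9}$$

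Precision $\varepsilon$ therefore takes $e^{\Theta(1/\varepsilon)}$ GCs per mitral cell.

The obstruction extends to other codes. One global GC and $M$ private GCs can subtract a constant and clip the response from above. Every other bounded cell-by-cell transformation has error at least $c/(\log\alpha)^2$. A purely excitatory code, cell-by-cell or not, needs $\alpha\ge e^{c/f}$ if each cell responds with small probability $f$ and can reach a fixed amplitude.

## DISCUSSION

**Models of the bulb.** Later work studied the dynamics of subtracting a sparse representation (Druckmann et al., 2012), decorrelation through neurogenesis (Chow et al., 2012), and sparse coding in biophysical simulations (Yu et al., 2014). We know of no earlier proof of a threshold for mitral sparseness, or of a lower bound that covers every wiring. The scale $b\sim\sigma\sqrt K$ in (7) recalls the strong drive of balanced cortical networks (van Vreeswijk and Sompolinsky, 1996). Here it is necessary for cancellation. A rise in tonic drive could thus contribute to the loss of odor responses on waking.

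**Random polytopes.** Dyer et al. (1992) showed that a large-deviation rate governs the convex hull of exponentially many random cube vertices. For $K\gg\log M$, the exponent in (6) is an analogue of their result. Giannopoulos and Hartzoulaki (2002) and Guédon et al. (2022) found inscribed bodies at the scale $\log(N/M)$, up to constant factors.

Hayakawa et al. (2023) proved that the sample size needed to capture a point of halfspace depth $\delta$ lies between $1/(2\delta)$ and $(3M+1)/\delta$. In our setting $\delta$ is at most $K/M$, so their sufficient size is at least of order $M^2/K$. Theorem 1 removes this loss. Theorems 2 and 3 show that the factor $M$ is needed even when the vertices are chosen freely. For constant $q$, Theorem 1 concerns perfect fractional matchings in random hypergraphs (Krivelevich, 1996).

**Borrowed ideas.** The lower bound in Theorem 3 uses Maurey's sampling argument (Pisier, 1981; Carl and Pajor, 1988). Equation (8) uses the divergence formula for projections (Meyer and Woodroofe, 2000). Non-negative weights constrain the total activity, an effect studied by Slawski and Hein (2013). The network attaining (9) computes the familiar projection onto a simplex (see Martins and Astudillo, 2016).

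**Scope.** Our results concern steady states, and (6) is sharp in the exponent only. Independence matters: odors drawn from a small set of learned templates are not covered. Theorem 4 also leaves open codes that have negative responses and are not cell-by-cell. Its lower bound for thresholding persists, with a different power, for all convex GC activation functions. It fails for saturating cells, since one private interneuron with rate capped at $t$ produces $(x_m-t)_+$ exactly.

**Conclusions.** Non-negativity of GC rates can produce exact balance in some mitral cells and responses in the others. For independent inputs, a precise code of this kind takes exponentially many GCs per mitral cell. A bulb that achieves it cheaply must use something further, such as structure in the odors, saturation of interneurons, or rectification in the mitral cells.

## METHODS

**Notation and standard tools**

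Functions act on vectors coordinatewise, and $|\cdot|$ is the Euclidean norm. "Whp" means with probability tending to one. For random quantities, $o(\cdot)$ is meant in probability. Positive constants $c,C$ may change from line to line.

We use the Hoeffding, Bernstein and Rosenthal inequalities, and symmetrization and contraction for empirical processes (Boucheron et al., 2013). We also use two facts about independent Bernoulli variables.

- If the sum of $M$ such variables has integer mean $K$, its probability of equaling $K$ is at least that of the binomial with the same mean (Hoeffding, 1956).
- Conditioned on their sum, such variables $w_m$ are negatively associated (Joag-Dev and Proschan, 1983). Hence $\mathbb Ee^{z\cdot w}\le\prod_m\mathbb Ee^{z_mw_m}$ when all $z_m$ have the same sign.

Non-negativity of weights and rates gives

$$\sum_i a_i^2|W_i|^2\le|\tilde x|^2. \tag{10}$$

**The response with unlimited granule cells**

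The left side of (4) minus the right side is positive at $t=0$. Its slope is at most $-\min\{\rho,(1-\rho)^2/\rho\}$, so it has a unique root. The root is below $\max x$ exactly when $\langle x\rangle<\rho\max x$.

Equation (4) says that $q^\circ\in H$. From (3), $w\cdot y^\circ\le0$ for all $w\in H$, and $q^\circ\cdot y^\circ=0$. Thus $(t+u)q^\circ$ is the projection of $x$ onto the cone over $H$. Consequently, *any $K$-contact wiring whose convex hull contains $q^\circ$ has response $y^\circ$.*

**Exact representation by random granule cells**

For $q\in H$ put $v_m=q_m(1-q_m)$ and $\mathcal F=\{m:v_m>0\}$. On $\mathcal F$ define

$$\psi_m=\log\frac{q_m(1-\rho)}{\rho(1-q_m)},\qquad \Gamma=\Big(\sum_{\mathcal F}v_m\psi_m^2\Big)^{1/2}+\max_{\mathcal F}|\psi_m|.$$

*Theorem 1: The number of random granule cells sufficient for a pattern*

Let $1\le K<M$, and let $q\in H$ satisfy $\sum v_m\ge\kappa K$ with $\kappa>0$. For the random wiring,

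$$\mathbb P\big(q\notin\operatorname{conv}\{W_i\}\big)\le C\Big[\frac MN\Big(1+\frac{\log M}K\Big)e^{I(q)+C\Gamma}\Big]^{1/2}, \tag{11}$$

where $C$ depends only on $\kappa$.

*Proof:* We tilt the law of a column so that its mean is $q$. We then show that the sample crosses every hyperplane through $q$.

*Step 1: the tilted law.* Consider the indicators $w$ of $K$-subsets that agree with $q$ outside $\mathcal F$. The point $q$ is in the relative interior of their convex hull. There is therefore a law $Q(w)\propto\exp(\sum_{\mathcal F}\phi_mw_m)$ on them with mean $q$. Let $L$ be its density relative to the uniform law on all $K$-subsets.

By adding a constant to $\phi$, we can write $Q$ as the law of independent Bernoulli$(p_m)$ variables conditioned to sum to $K$, with $\sum p_m=K$. The uniform law has this form with $p_m=\rho$. Hoeffding's comparison and Gibbs' inequality give

$$\mathbb E_Q\log L\le\sum_m\Big[q_m\log\frac{p_m}\rho+(1-q_m)\log\frac{1-p_m}{1-\rho}\Big]\le I(q).$$

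*Step 2: covariances and moments.* For distinct $m,n\in\mathcal F$, put $P_{jk}=Q(w_m=j,w_n=k)$ and $\gamma_{mn}=-\operatorname{Cov}_Q(w_m,w_n)$. Apply Newton's inequality $e_k^2\ge(1+1/k)e_{k-1}e_{k+1}$ to the elementary symmetric polynomials in $e^{\phi_l}$, $l\in\mathcal F\setminus\{m,n\}$. It gives $P_{11}P_{00}\le(1-1/K)P_{10}P_{01}$. Since $P_{10}=q_m(1-q_n)+\gamma_{mn}$,

$$\gamma_{mn}=P_{10}P_{01}-P_{11}P_{00}\ge P_{10}P_{01}/K\ge v_mv_n/K.$$

The sum of the $w_m$ is fixed, so $\sum_{n\ne m}\gamma_{mn}=v_m$. For $z\in\mathbb R^{\mathcal F}$ it follows that

$$\kappa\sum v_mz_m^2\ \le\ \operatorname{Var}_Q(z\cdot w)=\sum_{m<n}\gamma_{mn}(z_m-z_n)^2\ \le\ 2\sum v_mz_m^2. \tag{12}$$

The lower bound assumes $\sum v_mz_m=0$, which can be arranged by adding a constant to $z$.

Let $\|g\|_p^*$ be the largest $L^p$ norm of $g$ under the laws $Q(\cdot\mid w_m=j)$, with $m\in\mathcal F$ and $j\in\{0,1\}$. Such conditioning moves all other marginals in one direction, so the marginals change by at most 2 in total. Split $z$ into its positive and negative parts. Negative association and Bernstein's inequality then yield

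$$\|z\cdot(w-q)\|_4^*\le C\Big[\Big(\sum v_mz_m^2\Big)^{1/2}+\max|z_m|\Big]. \tag{13}$$

Finally,

$$e^{\phi_m-\phi_n}=\frac{P_{10}}{P_{01}}=\frac{q_m(1-q_n)+\gamma_{mn}}{q_n(1-q_m)+\gamma_{mn}},$$

so $|\phi_m-\phi_n|\le|\psi_m-\psi_n|$. Equations (12) and (13) now give $\|\log L-\mathbb E_Q\log L\|_4^*\le C\Gamma$.

*Step 3: mass beyond each hyperplane.* On $E=\{h\in\mathbb R^{\mathcal F}:\sum h_m=0\}$ use the norm

$$\|h\|=\max\Big\{\Big(\sum h_m^2/v_m\Big)^{1/2},\ \max_m|h_m|/v_m\Big\}.$$

Let $f$ be a linear functional of norm one on $E$, and put $S=f(w-q)$. For every function $g$,

$$|\mathbb E_Q[Sg]|\le\|\mathbb E_Q[g\,(w-q)]\|\le2\|g\|_2^*.$$

The first part of the norm is bounded using (12) and Cauchy–Schwarz. The second is bounded using

$$\mathbb E_Q[g\,(w_m-q_m)]=v_m\big(\mathbb E_Q[g\mid w_m=1]-\mathbb E_Q[g\mid w_m=0]\big).$$

Choose $h\in E$ with $\|h\|=f(h)=1$. Solve $\sum_n\gamma_{mn}(z_m-z_n)=h_m$ with $\sum v_mz_m=0$, which is possible because all $\gamma_{mn}$ are positive. At an index maximizing $z_m$,

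$$v_m\ge h_m\ge\frac{v_m}K\sum_nv_n(z_m-z_n)\ge\kappa v_mz_m.$$

The same argument at the minimum gives $\max|z_m|\le1/\kappa$. Also, (12) gives $\kappa\sum v_mz_m^2\le z\cdot h\le(\sum v_mz_m^2)^{1/2}$. Hence $T=z\cdot(w-q)$ satisfies $\|T\|_4^*\le C$ and $\mathbb E_Q[ST]=f(h)=1$.

For $R>1$ put $\lambda=e^{I(q)+R\Gamma}$ and $B=\{|T|>R\}\cup\{L>\lambda\}$. The fourth-moment bounds give $\|1_B\|_2^*\le C/R^2$ and $\|T1_B\|_2^*\le C/R$. Since $\mathbb E_QS=0$,

$$\mathbb E_Q[|S|1_{B^c}]\ge\frac{1-C/R}{R},\qquad \mathbb E_Q[S1_{B^c}]\ge-\frac C{R^2}.$$

Fix $R$ large, depending only on $\kappa$. Adding the two inequalities shows that, for every $f$ of norm one,

$$\mathbb E_Q[S_+1_{L\le\lambda}]\ge\frac1{4R}. \tag{14}$$

*Step 4: the sample.* Put $\ell=L1_{L\le\lambda}$. If $q\notin\operatorname{conv}\{W_i\}$, some $f$ of norm one has $f(W_i-q)\le0$ whenever $\ell(W_i)>0$. The sample mean of $\ell S_+$ is then zero, while its expectation is at least $1/(4R)$.

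By symmetrization and contraction, the expected supremum of this difference over $\|f\|\le1$ is at most

$$\frac2N\,\mathbb E\Big\|\sum_i\epsilon_i\ell(W_i)(W_i-q)\Big\|,$$

where the $\epsilon_i$ are independent signs. Coordinate $m$ of each summand is bounded by $\lambda$ and has variance at most $\lambda v_m$. Use second moments for the first part of the norm and Bernstein's inequality for the second. The display is then at most $C(\sqrt\delta+\delta)$, where

$$\delta=\frac\lambda N\Big(M+\frac{\log M}{\min_{\mathcal F}v_m}\Big).$$

On $\mathcal F$ we have $v_m\ge\rho(1-\rho)e^{-\Gamma}$. Moreover $1-\rho\ge\kappa$, because $\sum v_m\le K(1-\rho)$. Markov's inequality gives (11). ∎

**The transition and the response below it**

Let the $x_m$ be independent copies of a bounded, nonconstant $X\ge0$ whose nonzero values are bounded away from zero. In this subsection $M,K\to\infty$ with

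$$\rho\to\rho_0<\mathbb P(X>0),\qquad \log\log M=o(K),\qquad K^{-1}\log\alpha\to\beta\in(0,\infty).$$

For $0\le r\le1/\rho_0$ define

$$j(r)=r\log r+\frac{1-\rho_0r}{\rho_0}\log\frac{1-\rho_0r}{1-\rho_0}, \tag{15}$$

with $j(r)=r\log r-r+1$ if $\rho_0=0$. Call a function $r$ of $X$ *admissible* if it is square integrable, $0\le r\le1/\rho_0$ and $\mathbb Er=1$.

The projection of $X$ in $L^2$ onto the cone of all admissible functions is a multiple of one such function, $r^\circ$. If $\rho_0=0$, then $r^\circ=X/\mathbb EX$. Otherwise $r^\circ=q^\circ/\rho_0$, with $\rho_0$ and expectations used in (3) and (4). Put $\beta_c=\mathbb Ej(r^\circ)$.

For $\beta<\beta_c$, consider the cone generated by admissible functions with $\mathbb Ej(r)\le\beta$. It is convex, and it is closed by Fatou's lemma. Let $\nu r$ be the projection of $X$ onto it, and put $F(X)=X-\nu r(X)$. The cone contains the positive constants, so $\nu>0$ and $\mathbb EF\le0$. Orthogonality gives $\mathbb E[rF]=0$.

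Constants near one satisfy the entropy constraint strictly. Lagrange multipliers $\lambda\ge0$ and $u$ therefore exist, and $r$ minimizes $(X-\nu r)^2/(2\nu)+\lambda j(r)-ur$ pointwise. If $\lambda=0$, then $\mathbb E[r'F]\le\mathbb E[rF]=0$ for every admissible $r'$. This would force $r=r^\circ$, contrary to $\beta<\beta_c$. Thus $\lambda>0$, and

$$F(x)=x-\nu r(x)=\lambda j'(r(x))-u,\qquad \mathbb Er=1,\quad\mathbb Ej(r)=\beta,\quad\mathbb E[rF]=0. \tag{16}$$

Since $j'$ increases from $-\infty$ to $\infty$, both $r$ and $F$ are continuous and strictly increasing. On the range of $X$, the function $r$ stays in a compact subset of $(0,1/\rho_0)$.

*Theorem 2: The sharp threshold and the optimality of random wiring*

Under the assumptions of this subsection:

(i) If $\beta>\beta_c$, the random wiring has $y=y^\circ$ whp.

(ii) If $\beta<\beta_c$, the random wiring has $|y-F(x)|^2=o(M)$.

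(iii) If $\beta<\beta_c$, put $y^*=F(x)$. For any sequence of $K$-contact wirings independent of $x$, uniformly over all $a\ge0$, the residual $y=x-Wa$ satisfies

$$|y|^2\ge|y^*|^2+\tfrac12|y-y^*|^2-o(M). \tag{17}$$

In particular, no such wiring approximates $y^\circ$ with vanishing mean squared error.

*Proof:* (i) The law of large numbers gives $I(q^\circ)/K\to\beta_c$. For $\rho_0>0$ we also use the slope bound for (4), which makes $t$ converge. Likewise,

$$K^{-1}\sum q^\circ_m(1-q_m^\circ)\to\mathbb E[r^\circ(1-\rho_0r^\circ)].$$

This limit is positive, because $r^\circ>0$ wherever $X>0$ and $\mathbb P(X>0)>\rho_0$.

If $\rho_0=0$, then $q^\circ=\rho x/\langle x\rangle$ whp and $\Gamma=O(\sqrt K)$. Theorem 1, applied conditionally on $x$, puts $q^\circ$ in the convex hull whp.

If $\rho_0>0$, consider the points of $H$ obtained by rounding each coordinate of $q^\circ$ up or down to a multiple of $1/M$. Their convex hull contains $q^\circ$, because a unit cube cut at an integer coordinate sum has integer vertices. By Carathéodory's theorem, $M$ of them suffice. Each has $I=I(q^\circ)+O(\log M)$ and $\Gamma=O(\sqrt M)$, and $\sum v_m$ changes by at most one. Theorem 1 and a union bound give failure probability at most $Me^{-cM}$.

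(iii) Put $s=(1-\rho_0r)/(1-\rho_0)$, so that $\mathbb Es=1$ and $j'(r)=\log(r/s)$. Define

$$Z_i=\sum_m\big[W_{mi}\log r(x_m)+(1-W_{mi})\log s(x_m)\big].$$

The arithmetic-geometric mean inequality gives $\mathbb Ee^{Z_i}\le1$. By (16), $u=\lambda\mathbb E[rj'(r)]$. Also,

$$\beta=\mathbb E[rj'(r)]+\rho_0^{-1}\mathbb E\log s,$$

where the last term is omitted if $\rho_0=0$. Hence $W_i\cdot y^*=\lambda(Z_i-\beta K)+o(K)$, with an error that does not depend on $i$.

Fix $\eta>0$. For columns with $|W_i|\ge1$ we use

$$\mathbb E(Z_i-(\beta+\eta)K)_+^2\le2e^{-(\beta+\eta)K}.$$

For columns with $|W_i|<1$, Hoeffding's inequality and $\mathbb EF\le0$ give

$$\mathbb E(W_i\cdot y^*-\eta K)_+^2/|W_i|^2\le Ce^{-c\eta^2K^2}.$$

Since $N=Me^{\beta K+o(K)}$, these bounds imply $\sum_i(W_i\cdot y^*-C\eta K)_+^2/|W_i|^2=o(M)$. Now use Cauchy–Schwarz, (10), and $K\sum a_i=\sum\tilde x_m\le\sqrt M|\tilde x|$. For all $a\ge0$,

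$$y^*\cdot\tilde x\le(C\eta+o(1))\sqrt M\,|\tilde x|.$$

We have $y-y^*=\nu r(x)-\tilde x$, and $y^*\cdot r(x)=o(M)$ by (16). Expand $|y|^2=|y^*+(y-y^*)|^2$, use $|\tilde x|\le C\sqrt M+|y-y^*|$, and let $\eta\to0$. This proves (17). The last assertion follows because uniqueness of projections gives $\mathbb EF^2>\lim|y^\circ|^2/M$.

(ii) Put $r_\eta=(1-\eta)r+\eta$, so that $\mathbb Ej(r_\eta)\le(1-\eta)\beta$. The vector $q=\rho r_\eta(x)/\langle r_\eta(x)\rangle$ lies in $H$ whp. It has $\Gamma=O(\sqrt K)$ and $\sum v_m\ge cK$. By Theorem 1 it lies in the convex hull whp, so the minimizing residual satisfies $|y|^2\le|y^*|^2+C\eta M$. Combine this with (17) and let $\eta\to0$. ∎

**Balance on a strong background**

*Theorem 3: The critical background*

Let $x_m=b+\xi_m$, where the $\xi_m$ are independent copies of a fixed bounded, centered variable with variance $\sigma^2>0$. Let $M,K,\alpha\to\infty$ with $K\ge\log M$, $\rho\to\rho_0<1$, $\log\alpha=o(K)$, and

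$$b\sqrt{2(1-\rho)\log\alpha/K}\to\tau\in(0,\infty).$$

Put $y^*=(1-\tau/\sigma)_+\xi$.

(i) Inequality (17) holds for any sequence of $K$-contact wirings independent of $x$, uniformly over $a\ge0$.

(ii) The random wiring has $|y-y^*|^2=o(M)$. If $\tau>\sigma$, then $y=0$ whp.

(iii) Suppose also that $\xi_m$ has a $C^1$ density $p$ on $\mathbb R$ with finite Fisher information. For the random wiring, the rank $n$ of the active columns satisfies $\mathbb E[n\mid W]/M\to\min(1,\tau/\sigma)$ in probability.

*Proof:* Write $A=\log\alpha$, and note that $b\to\infty$.

(i) Inequality (17) is automatic if $|y|\ge3|y^*|$. We may therefore assume $\tau<\sigma$ and $|\tilde x-b\mathbf 1|\le C\sqrt M$. Put $S=\sum a_i$ and $q=\tilde x/S\in H$. Then

$$S\rho=b+O(1),\qquad |q-\rho\mathbf 1|^2\le CM/S^2\le C\rho A.$$

Set $k=\lceil M/A^2\rceil$ and $s^2=2A/(\sigma^2K(1-\rho))$. The quantities $s$, $kA/M$ and $s^2k\rho$ all tend to zero.

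There are at most $\binom{N+k}{k}\le e^{(1+o(1))kA}$ vectors of the form $\zeta=\sum_{l=1}^k(W_{i_l}-\rho\mathbf 1)$. Let $\Lambda(z)=\log\mathbb Ee^{z\xi_1}$. By Markov's inequality and a union bound, with probability at least $1-e^{-k\sqrt A}$ all of them satisfy

$$s\,\xi\cdot\zeta\le\sum_m\Lambda(s\zeta_m)+(1+o(1))kA. \tag{18}$$

Fix such a $\xi$, and average (18) over independent indices $i_l$ drawn with probabilities $a_i/S$. Write $\zeta=k(q-\rho\mathbf 1)+\zeta'$. The first term has squared norm at most $Ck^2\rho A=o(kK)$. The second is centered, with $\mathbb E|\zeta'|^2\le kK(1-\rho)$.

Boundedness of $\xi_1$ gives $\Lambda(z)\le\sigma^2z^2/2+C\omega(z)$, where $\omega(z)=\min(z^2,|z|^3)$. We claim that $\sum_m\mathbb E\omega(s\zeta_m)=o(s^2kK)$. Since $\omega(z+z')\le8\omega(z)+8\omega(z')$, it suffices to treat $\zeta'$.

- If $q_m\le2\rho$, Rosenthal's inequality gives $\mathbb E|s\zeta'_m|^3\le Cs^3kq_m(1+\sqrt{k\rho})=o(s^2kq_m)$.
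- The other cells have $\sum q_m\le2|q-\rho\mathbf 1|^2/\rho=o(K)$, and each contributes at most $s^2kq_m$.

This proves the claim. The average of (18) is therefore $sk\,\xi\cdot(q-\rho\mathbf 1)\le(2+o(1))kA$. Since $S=(1+o(1))bM/K$ and $\sum\xi_m=o(M)$, we obtain

$$\xi\cdot(\tilde x-b\mathbf 1)\le(\sigma\tau+o(1))M.$$

Now $y-y^*=(\tau/\sigma)\xi-(\tilde x-b\mathbf 1)$, so $y^*\cdot(y-y^*)\ge-o(M)$. This gives (17).

(ii) Fix $\gamma\in[0,1]$ with $\gamma\sigma<\tau$, and let $q\in H$ be proportional to $b\mathbf 1+\gamma\xi$. Taylor expansion gives

$$I(q)=(\gamma^2\sigma^2/\tau^2+o(1))A,\qquad \Gamma=O(\sqrt A),\qquad \sum v_m=(1-\rho_0+o(1))K.$$

By Theorem 1, $b\mathbf 1+\gamma\xi$ lies in the cone of the columns whp. Thus $|y|\le(1-\gamma)|\xi|$. If $\tau>\sigma$, take $\gamma=1$. Otherwise let $\gamma\uparrow\tau/\sigma$ and use (i).

(iii) Near almost every $x$, the map $x\mapsto\tilde x$ is the orthogonal projection onto the span of a face of the cone. The active columns belong to that face. Outside a null set they span it, since $\tilde x$ would otherwise lie in one of finitely many proper subspaces. Hence $n=\operatorname{div}\tilde x$, and integration by parts gives

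$$\mathbb E[n\mid W]=-\sum_m\mathbb E\big[(\tilde x_m-b)\,p'(\xi_m)/p(\xi_m)\ \big|\ W\big].$$

By the case $\gamma=0$, whp the wiring satisfies $|y|\le|\xi|$ for all $\xi$. Part (ii) and bounded convergence then give $\mathbb E[|y-y^*|^2\mid W]=o(M)$. By Cauchy–Schwarz, we may replace $\tilde x_m-b$ by $\min(1,\tau/\sigma)\xi_m$ at a cost of $o(M)$. Finally, $-\mathbb E[\xi_mp'(\xi_m)/p(\xi_m)]=1$. ∎

**Arbitrary wiring**

Let the $x_m$ be independent copies of a bounded, nonconstant $X\ge0$. Consider any network with non-negative weights, arbitrary thresholds and at most $\alpha M$ GCs, where $\alpha\ge2$. The network may depend on the law of $X$, but not on $x$. For a bounded measurable target $F$, put $\mathcal E=\mathbb E|y-F(x)|^2/M$. Constants depend only on $F$ and the law of $X$.

*Theorem 4: The cost of sparseness for every wiring*

(a) Unless $F(X)=\min(X-c_1,h)$ almost surely for some constants $c_1,h$, we have $\mathcal E\ge c/(\log\alpha)^2$.

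(b) Let $F(x)=(x-t)_+$. Assume that $X<t$ and $X>t$ both have positive probability, and that $X$ is nonconstant on $\{X>t\}$. Then $\mathcal E\ge c/\log\alpha$. If $4\le\alpha\le e^M$, some network has $\mathcal E\le C/\log\alpha$.

(c) Replace (1) by the steady-state equations $a_i=g_i(W_i\cdot y)$, with arbitrary non-negative, nondecreasing, convex functions $g_i$. For the target in (b), $\mathcal E\ge c/(\log\alpha)^4$.

(d) In model (1), suppose that $y\ge0$ almost surely and that each $y_m$ has essential supremum at least $\Delta>0$. If $\mu=\mathbb E\langle y\rangle\le c$, then $\Delta/\mu\le C\log\alpha$. For $4\le\alpha\le e^M$ this order is attained.

*Proof:* Rescale rates, thresholds and activation functions so that each column sums to one. Then $\sum a_i=\sum\tilde x_m$. Put $G(x)=x-F(x)$ and $e=y-F(x)$, so that $\tilde x=G(x)-e$. In (a)–(c) we may assume that $\mathcal E$ is below a small constant. In (d) we have $0\le\tilde x\le x$. In all cases $\mathbb E|\tilde x|^2\le CM$.

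We show that only strong contacts can deliver input-specific inhibition. We then bound how much they deliver.

*Weak contacts.* Call a contact *strong* if its weight is at least $1/K_0$, where $K_0\ge1$ is chosen below. Each GC has at most $K_0$ strong contacts. Split $W_i=W_i^{\rm s}+W_i^{\rm w}$ and $\tilde x=\tilde x^{\rm s}+\tilde x^{\rm w}$ into strong and weak parts. Note that $|W_i^{\rm w}|\le K_0^{-1/2}$.

Let $\chi$ be a fixed bounded function with $\mathbb E\chi(X)=0$. Put $z_i=W_i^{\rm w}\cdot\chi(x)/|W_i^{\rm w}|$, with $z_i=0$ if $W_i^{\rm w}=0$. By (10), for any $T>0$,

$$|\chi(x)\cdot\tilde x^{\rm w}|\le\frac T{\sqrt{K_0}}\sum_ia_i+|\tilde x|\Big(\sum_i(|z_i|-T)_+^2\Big)^{1/2}.$$

Hoeffding's inequality bounds the expectation by $CM(TK_0^{-1/2}+\sqrt\alpha\,e^{-cT^2})$. Given $\eta>0$, take $T^2$ and then $K_0$ to be sufficiently large multiples of $\log\alpha$. We obtain

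$$\mathbb E|\chi(x)\cdot\tilde x^{\rm w}|\le\eta M,\qquad K_0=C_\eta\log\alpha. \tag{19}$$

Suppose that $\mathcal A,\mathcal B$ are sets of input values of positive probability with $\mathbb E[G\mid\mathcal A]>\mathbb E[G\mid\mathcal B]$. Take $\chi=1_{\mathcal A}/\mathbb P(\mathcal A)-1_{\mathcal B}/\mathbb P(\mathcal B)$ and fix a small $\eta$ in (19). Since $\tilde x=G(x)-e$,

$$\mathbb E[\chi(x)\cdot\tilde x^{\rm s}]\ge cM,\qquad\text{and hence}\qquad \mathbb E\sum_{m:\,x_m\in\mathcal A}\tilde x^{\rm s}_m\ge cM. \tag{20}$$

*Resampling.* Let $x'$ have the same law as $x$, under any coupling. Primes denote quantities at $x'$. Put $D=F(x')-F(x)$. By (2), a GC active at $x$ has $W_i\cdot(y'-y)\le0$. Since $y'-y=D+e'-e$,

$$\mathbb E\sum_ia_i(W_i\cdot D)_+\le\mathbb E\sum_m\tilde x_m|e'_m-e_m|\le CM\sqrt{\mathcal E}. \tag{21}$$

*Part (a).* Let $h$ be the essential supremum of $F(X)$. A constant $F$ has the excluded form, so $\mathbb P(F<h)>0$. Let $c_1$ be the essential supremum of $G$ on $\{F<h\}$. If $G\ge c_1$ almost surely, then $F=\min(X-c_1,h)$, which is excluded. We can therefore choose the sets in (20) with $\mathcal A\subset\{F\le h-2\varepsilon\}$ for some $\varepsilon>0$.

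Form $x'$ by resampling each coordinate independently with probability $\delta=c/K_0$, with $c$ small. Fix $x$, a GC $i$, and a strong contact $m$ of this GC with $x_m\in\mathcal A$. Consider three independent events:

- Coordinate $m$ is resampled to a value with $F>h-\varepsilon$.
- No other strong contact of $i$ is resampled.
- The resampled weak contacts of $i$ have total weight at most $2\delta$.

Their probabilities are at least $c\delta$, $1/2$ and $1/2$. On their intersection, $W_i\cdot D\ge\varepsilon W_{mi}-C\delta\ge\varepsilon W_{mi}/2$. These intersections are disjoint for different $m$, so

$$\mathbb E[(W_i\cdot D)_+\mid x]\ge\frac c{K_0}\sum_{m:\,x_m\in\mathcal A}W^{\rm s}_{mi}. \tag{22}$$

Equations (20)–(22) give $K_0\sqrt{\mathcal E}\ge c$.

*Part (b), lower bound.* Here $G=\min(x,t)$. Take $\mathcal A=(t,\infty)$ and $\mathcal B=[0,t)$, and let $R=\{m:x_m>t\}$. Form $x'$ by resampling every coordinate in $R$ from the law of $X$ given $X>t$.

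The vector $D$ is supported on $R$, where $\tilde x_m=t-e_m$. Since $\mathbb E\sum D_m=0$, we have $|\mathbb E[\tilde x\cdot D]|\le CM\sqrt{\mathcal E}$. Combining this with (21) and $|z|=2z_+-z$ gives

$$\mathbb E\sum_ia_i|W_i\cdot D|\le CM\sqrt{\mathcal E}.$$

Given $x$, the variable $W_i\cdot D$ is a constant plus a weighted sum of bounded, nondegenerate i.i.d. variables. Symmetrization and comparison of second and fourth moments give

$$\mathbb E[\,|W_i\cdot D|\mid x]\ge c\Big(\sum_{m\in R}W_{mi}^2\Big)^{1/2}\ge\frac c{\sqrt{K_0}}\sum_{m\in R}W^{\rm s}_{mi}.$$

With (20), this yields $K_0\mathcal E\ge c$.

*Part (b), upper bound.* Put $n=\lfloor\log_4\alpha\rfloor$ and divide the mitral cells into modules with sizes in $[n,2n)$. Give every nonempty subset of each module a GC with unit weights. This uses at most $\alpha M$ GCs. In a module of size $n'$, set all thresholds to $\theta=n'\,\mathbb E(X-t)_+$.

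The constraints (2) in the module read $\sum(y_m)_+\le\theta$. Its response is therefore $(x_m-T)_+$, where $T$ is the least non-negative number with $\sum(x_m-T)_+\le\theta$. For $t'$ between zero and $\sup X$,

$$|\mathbb E(X-t')_+-\mathbb E(X-t)_+|\ge c|t'-t|.$$

Hoeffding's inequality thus gives $\mathbb P(|T-t|>z)\le2e^{-cnz^2}$. The mean squared error of each cell is at most $\mathbb E(T-t)^2\le C/n$.

*Part (c).* Equation (20) remains valid, since its proof did not use (2). Let $h$ be the essential supremum of $F(X)$. Take $\mathcal B=[0,t)$ and $\mathcal A=\{0<F\le h-2\varepsilon\}$, with $\varepsilon$ small enough that $\mathbb P(\mathcal A)>0$. Fix a small $\eta'>0$. Call GC $i$ *stiff* at $x$ if the right derivative of $g_i$ at $W_i\cdot y$ is at least $\eta' a_i$, and *soft* otherwise.

Resample each coordinate in $R$ with probability $\delta=c/K_0$, using the law of $X$ given $X>t$. Then (22) holds as before, and $\tilde x'-\tilde x=e-e'$. Monotonicity and convexity of the $g_i$ give

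$$\eta'\sum_{\rm stiff}a_i\big(W_i\cdot(y'-y)\big)_+^2\le(\tilde x'-\tilde x)\cdot(y'-y)\le|e'-e|\,|D|.$$

By Cauchy–Schwarz, (21) holds for the stiff GCs with right side $C_{\eta'}M\mathcal E^{1/4}$. By (22), their expected strong inhibition of cells in $\mathcal A$ is at most $C_{\eta'}K_0M\mathcal E^{1/4}$.

Let $x''$ be an independent copy of $x$. For a soft GC, convexity gives

$$a_i-a_i''\le\eta'a_i\sum_mW_{mi}|y''_m-y_m|.$$

Let $d_m$ be the strong inhibition that cell $m$ receives from soft GCs at $x$. Summing the last inequality gives

$$\mathbb E\sum_m\big(d_m-\tilde x_m^{\rm s}(x'')\big)_+\le C\eta'M.$$

Restrict term $m$ to the event $\{x_m\in\mathcal A,\ x_m''\in\mathcal B\}$ and use independence. Together with the bound for stiff GCs, this gives

$$\mathbb E[\chi(x)\cdot\tilde x^{\rm s}]\le C\eta'M+C_{\eta'}K_0M\mathcal E^{1/4}.$$

For small $\eta'$, comparison with (20) yields $K_0\mathcal E^{1/4}\ge c$.

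*Part (d).* Since $y\ge0$, condition (2) forces $\theta_i\ge\Delta\max_mW_{mi}$. Every GC with a strong contact therefore has $\theta_i\ge\Delta/K_0$. Also, $\sum a_i\theta_i=\tilde x\cdot y\le C\sum y_m$. Hence $\mathbb E\sum\tilde x_m^{\rm s}\le CK_0M\mu/\Delta$.

Apply (19) with $\chi(X)=X-\mathbb EX$. Since $\tilde x=x-y$,

$$\operatorname{Var}X-C\mu\le\eta+CK_0\mu/\Delta.$$

For small $\mu$ and $\eta$ this is the asserted bound.

To attain it, use the modules of (b) with $\theta=\Delta$, a small constant below the essential range of $X$. Then $y\ge0$ and $\mu\le\Delta/n$. A cell responds with amplitude $\Delta$ whenever its input exceeds zero and all other inputs in its module by at least $\Delta$. This event has positive probability. ∎
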